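# How Many States Make Triangulation Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen and Jensen (1994) argued, by a reduction to the propositional calculus, that every general local method for belief updating hides a triangulation of the network. We determine how many states the variables need before this is true for message passing in that calculus. In the first part, we construct a network of maximum degree three with $O(n)$ variables, together with a local method which hides no triangulation and is exact whenever the variables have fewer than $2^{2^n}$ states. In the second part, we prove that $2^{2^{O(N)}}$ states per variable force a triangulation in every network with $N$ variables. The threshold is therefore doubly exponential.

## 1 INTRODUCTION

A *local method* for a network $G$ consists of

- a fixed family of sets of variables, called *scopes*, each holding a table;
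- messages between scopes, each concerning only the variables the two scopes share.

The *representing graph* $G'$ of the method links two variables when some scope contains both. The junction tree method is a local method, and its representing graph is a triangulation of $G$.

Statement 1 of Jensen and Jensen (1994) asserts a converse: if a local method solves every updating task on $G$, then $G'$ contains a triangulation of $G$. The authors present this as a statement needing further precision. They argue for it in the *propositional calculus*, where a table only records which configurations are possible, and they extend it to every calculus containing that one. Their argument uses two states of each variable. It finds a chordless cycle in $G'$ and places a hard instance on it. However, the links of this cycle need not belong to $G$, and only links of $G$ carry input.

Later work supports the statement when the number of states is unrestricted. Atserias et al. (2007) treated the case where the scopes are all sets of a given size. Their parity instances need only four states on graphs of degree three. For arbitrary scopes, Greco and Scarcello (2012) proved that pairwise consistency gives correct answers on all databases only if there is a *tree projection*, which here means a triangulation whose cliques lie in scopes. This settled a conjecture of Goodman and Shmueli (1984). For $N$ variables, the hypergraph covers of Bárány et al. (2014) yield hard instances with $2^{2^{O(N^2\log N)}}$ states.

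In the other direction, few states are known to help. For example, path consistency decides pairwise networks of two-state variables (Dechter, 1992). This does not contradict the statement, since the representing graph of path consistency is complete. We know of no earlier lower bound on the required number of states which is even superpolynomial in $N$.

We prove two theorems, both for the propositional message passing specified in Section 2.

**Theorem 1** *For each $n\ge1$ there is a triangle-free graph $G$ of maximum degree three with $204n+84$ nodes, and a local method for $G$, such that*

*(a) the representing graph contains no triangulation of $G$;*

*(b) if each variable has fewer than $2^{2^n}$ states, the method is exact on every input.*

**Theorem 2** *Let $G$ have $N$ variables, each with at least $2^{2N^24^N}$ states. If a local method is exact on every updating instance, then $G$ has a triangulation each of whose cliques lies in a scope.*

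Thus the statement fails for every fixed number of states, even at degree three. Variables with $d$ states admit a counterexample with only $O(\log\log d)$ nodes, and this order is best possible. As a by-product, we get a doubly exponential lower bound for the covers of Bárány et al.

Section 3 describes a device for controlling triangulations. Section 4 uses it to prove Theorem 1, and Section 5 proves Theorem 2.

## 2 LOCAL METHODS

The nodes of $G$ are variables with finite nonempty sets of states. A *clique* is a maximal complete set. A *triangulation* of $G$ is a supergraph on the same nodes in which every cycle of length at least four has a chord.

A *table* over a set of variables is a set of its configurations. An *input* consists of a table $R_U$ for each clique $U$ of $G$. A *solution* is a configuration of all variables whose projection to each $U$ lies in $R_U$.

**Definition 1** A *local method* is given by a family of scopes such that each clique of $G$ lies in a scope. It runs as follows.

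1. Each scope $V$ starts with the table $T_V$ of all configurations satisfying those $R_U$ with $U\subseteq V$.
2. A message from $V$ to $W$ deletes from $T_W$ every configuration which agrees on $V\cap W$ with no member of $T_V$. Messages are passed until none has any effect.
3. The output for $U$ is the projection to $U$ of $T_V$, for any scope $V\supseteq U$.

The method is *exact* on an input if each output is the projection of the set of solutions.

A family of tables is *consistent* if any two of them have the same projection to their common variables. The final tables are consistent. Moreover, a consistent family contained in the initial tables remains contained in the tables after each message. In particular, projections of solutions are never deleted.

To obtain an *updating instance*, take an input with nonempty tables, each equal to the projection of the set of solutions, and replace one table by a nonempty subset. This is the task, and Definition 1 is the kind of communication, in Example 1 of Jensen and Jensen (1994). A counterexample under Definition 1 is also one under any more liberal notion of local method.

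Suppose that the scopes are all the cliques of $G'$ and that the final tables are nonempty. Call a configuration of a complete set $C$ of $G'$ *live* if it is the projection of a member of the final $T_V$ for some, and hence every, scope $V\supseteq C$. Then:

- **(L1)** A projection of a live configuration is live.
- **(L2)** A live configuration of $C$ extends to a live configuration of any complete set containing $C$.
- **(L3)** Let complete sets be arranged in a *junction tree*, meaning that the sets containing any given variable form a subtree. A live configuration of one of them extends to a configuration of their union which is live on each of them.

Property (L3) follows by applying (L1) and (L2) outwards along the tree.

We use three standard facts on triangulated graphs. Contracting a link leaves the graph triangulated. Every link of a cycle forms a triangle with a third node of that cycle. Any two non-adjacent nodes are separated by a complete set containing neither of them (Dirac, 1961).

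## 3 WIRES AND CONFLICTS

We need a device which makes every triangulation take a series of binary decisions. Devices with this purpose are familiar from hardness proofs for constrained triangulation (Bodlaender et al., 1992).

**Definition 2** A *frame* is a loopless directed multigraph which is 2-connected when directions are ignored. Its vertices are called *joints* and its edges *wires*. Each wire $e$ has two *ports*, $e^0$ and $e^1$. Certain pairs of ports of different wires are declared to be in *conflict*.

Cycles of a frame ignore directions, and two parallel wires form a cycle. So any two wires lie on a common cycle.

A frame determines a graph $G$.

- Each joint $g$ becomes a path $Z_g$ with one node for each wire at $g$.
- Each wire $e$ from $g$ to $h$ becomes a path $z,\ e^0,\ e^-,\ e^+,\ e^1,\ z'$, where $z\in Z_g$ and $z'\in Z_h$ are the nodes for $e$.

This graph is triangle-free, has degree at most three, and has six nodes per wire. We obtain $G'$ from $G$ by linking

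- any two nodes of the same $Z_g$;
- each node of $Z_g$ to $e^0,e^-,e^+,e^1$, for every wire $e$ at $g$;
- any two ports which are not in conflict.

The scopes are the cliques of $G'$, so $G'$ is the representing graph. A set of ports is complete exactly when it is free of conflicts.

**Lemma 1** *Let $H$ be a triangulation of $G$ contained in $G'$. One can select a port $s(e)$ of each wire $e$ so that $s(e)$ and $s(f)$ are adjacent in $H$ whenever the distinct wires $e$ and $f$ share a joint.*

*Proof:* Contract each $Z_g$ to a node $g$. The graph stays triangulated, the links between ports are unchanged, and no two joints are adjacent.

Let $e$ go from $g$ to $h$. The path $g,e^0,e^-,e^+,e^1,h$ lies on a cycle. The only possible common neighbours of $e^-$ and $e^+$ are $g$ and $h$, so one of these is adjacent to both. Suppose it is $g$, and shorten the cycle by the link $\{g,e^+\}$. This link forms a triangle with a node of the shorter cycle. As a neighbour of $e^+$, that node is $e^1$ or $h$, and as a neighbour of $g$, it is not $h$. So $e^1$ is adjacent to both $g$ and $h$. In the symmetric case, $e^0$ is adjacent to both. Let $s(e)$ be a port adjacent to both ends of $e$.

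Now let $e$ and $f$ share the joint $g$. Take a cycle of the frame through $e$ and $f$, and replace each wire by its selected port. The only possible neighbours of $g$ among the nodes of the resulting cycle are $s(e)$ and $s(f)$. Hence the link $\{g,s(e)\}$ forms a triangle with $s(f)$. ∎

Suppose a port is selected on each wire at $g$. The *star* of $g$ is the subgraph of $G$ formed by $Z_g$ and the parts of the wire paths from $Z_g$ up to the selected ports. When a port is selected on every wire, the stars partition the links of $G$, and they overlap only in selected ports.

**Lemma 2** *Suppose that the final tables are nonempty and that the selected ports at $g$ are free of conflicts. Any live configuration of these ports, or of a link of the star, extends to a configuration of the star which is live on the set of selected ports and on every link.*

*Proof:* We arrange complete sets in a junction tree and apply (L3). The root is $Z_g$ together with the selected ports. If $e$ leaves $g$ and $e^1$ is selected, attach to the root the chain
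$$Z_g\cup\{e^1,e^+\},\qquad Z_g\cup\{e^+,e^-\},\qquad Z_g\cup\{e^-,e^0\}.$$
If $e$ enters $g$ and $e^0$ is selected, attach the same chain in reverse order. Every link of the star lies in one of these sets. ∎

A *choice* on a set of wires selects one port of each wire and gives that port a state. It is *live at* a joint if the selected ports there are free of conflicts and their configuration is live. By Lemma 2, a choice which is live at all joints extends to a solution.

## 4 EXACT PROPAGATION WITHOUT TRIANGULATION

The following example shows the counting idea in its smallest form.

**Example 1** Take the cycle $K,A,L,B$ with its four links as scopes, and suppose the final tables are nonempty. From a live state of $K$ we can reach a state of $L$ by extending through $A$, and we can reach one by extending through $B$. If these states of $L$ coincide, we have a solution. So an instance without solutions needs two states of $L$.

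Our frame contains $2^n$ versions of this cycle, one for each *address* $w\in\{0,1\}^n$, although it has only $O(n)$ wires. A single sequence of extensions will lead from $K$ to $L$ and take the $A$-route or the $B$-route for every address, in any prescribed pattern. There are $2^{2^n}$ patterns, and two patterns ending in the same state give a solution.

### The construction

A *ring* has the following $5n+4$ wires in cyclic order, where $Y_1,\dots,Y_n$ are parallel:
$$K,\ \ A_n,\dots,A_1,\ \ P,\ \ \{Y_1,\dots,Y_n\},\ \ \bar P,\ \ \bar A_1,\dots,\bar A_n,\ \ L,\ \ \bar B_n,\dots,\bar B_1,\ \ B_1,\dots,B_n .$$
We call $A_j,\bar A_j,B_j,\bar B_j$ the *stack wires* of index $j$.

Take two rings, numbered $0$ and $1$. Within ring $i$, declare the following conflicts.

- **(C1)** For $\rho\in\{0,1\}$, the port $Y_j^\rho$ conflicts with $e^\rho$ for each stack wire $e$ of index $j$.
- **(C2)** Every port of every $Y_j$ conflicts with $L^0$, $L^1$ and $K^i$.
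- **(C3)** Every port of $P$ conflicts with every port of $\bar P$.

Ring wires sharing a joint have no conflicting ports, and $K^{1-i}$ has no conflict within ring $i$.

To *tie* two ring wires $e$ and $f$, add a path of three wires $r,x,r'$, with two new joints, from an end of $e$ to an end of $f$. We call $x$ the *middle* wire and $r,r'$ the *outer* wires. Declare:

- **(C4)** For consecutive wires in the sequence $e,r,x,r',f$, ports with different superscripts conflict.

In each ring, tie $Y_j$ to each of the four stack wires of index $j$. Then tie the two wires named $K$ to each other twice, once at their ends next to $A_n$ and once at their ends next to $B_n$. The middle wires $b_1,b_2$ of these last two ties are the *bridges*. Direct them from ring $0$ towards ring $1$. All other directions are arbitrary, and there are no further conflicts.

The frame is built from a cycle by repeatedly adding paths between distinct joints, so it is 2-connected. It has $2(5n+4+12n)+6=34n+14$ wires, so $G$ has $204n+84$ nodes. Removing the bridges leaves two components, and the one containing ring $i$ is *side* $i$.

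*Proof of Theorem 1(a):* Suppose $G'$ contains a triangulation $H$, and select ports by Lemma 1. By (C4), tied wires receive the same superscript. Let $i$ be the common superscript of the two wires $K$, and consider ring $i$.

By (C3), the ports $s(P)$ and $s(\bar P)$ are not adjacent, so a complete set $S$ separates them in $H$. Each $s(Y_j)$ is adjacent to both and therefore lies in $S$. The selected ports on the rest of the ring form another path between them. So $S$ also contains $K^i$, or $s(L)$, or $s(e)$ for a stack wire $e$. The first two cases contradict (C2). In the third, $s(e)$ has the same superscript as $s(Y_j)$, where $j$ is the index of $e$. This contradicts (C1). ∎

### Exactness

Fix an input for which the final tables are nonempty. With superscript $1-i$ on the bridges, side $i$ can be handled by an ordinary junction tree. With superscript $i$, we use counting.

**Lemma 3** *Select superscript $1-i$ on the wires of side $i$ and on the bridges. Any live configuration of the selected ports at a joint of side $i$ extends to a choice on all these wires which is live at every joint of side $i$ and live on $\{b_1^{1-i},b_2^{1-i}\}$.*

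*Proof:* Let $X$ consist of $K^{1-i}$ and the selected ports of the tie wires, including the bridges. No member of $X$ conflicts with a selected port. For each joint $g$ of the ring, let $C_g$ be $X$ together with the selected ports of the ring wires at $g$. These sets are complete. Listed around the ring from one end of $K$ to the other, they form a path which is a junction tree. Each contains both bridge ports, and the selected ports at any joint of side $i$ lie in one of them. Apply (L3). ∎

**Lemma 4** *Suppose the variable $L^0$ of ring $i$ has fewer than $2^{2^n}$ states. Any live configuration of $\{b_1^i,b_2^i\}$ extends to a choice on side $i$ and the bridges which is live at every joint of side $i$.*

*Proof:* Let $X$ consist of $b_1^i$, $b_2^i$, and both ports of the middle wire of every tie within ring $i$. These ports conflict only with ports of outer wires. Extend the given configuration to a live configuration $\xi$ of $X$, and keep $\xi$ fixed. Call a configuration of a conflict-free set of ports of ring $i$ *good* if it is live together with $\xi$. Properties (L1) and (L2) hold for good configurations of ring ports.

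An address $w\in\{0,1\}^n$ selects superscript $w_j$ on $Y_j$ and on the stack wires of index $j$. It also selects $K^i,P^0,\bar P^0,L^0$. Put $Y^w=\{Y_1^{w_1},\dots,Y_n^{w_n}\}$. The *$A$-route* and the *$B$-route* of $w$ are the sequences
$$K^i,\ A_n^{w_n},\dots,A_1^{w_1},\ P^0,\ Y^w,\ \bar P^0,\ \bar A_1^{w_1},\dots,\bar A_n^{w_n},\ L^0,$$
$$K^i,\ B_n^{w_n},\dots,B_1^{w_1},\ \bar B_1^{w_1},\dots,\bar B_n^{w_n},\ L^0 .$$
Write $I_j^\rho=\{A_j^\rho,B_j^\rho\}$ and $O_j^\rho=\{\bar A_j^\rho,\bar B_j^\rho\}$.

Let $0\le j\le n$, and fix $w_{j+1},\dots,w_n$. Put $I=I_{j+1}^{w_{j+1}}$ and $O=O_{j+1}^{w_{j+1}}$ if $j<n$, and put $I=\{K^i\}$ and $O=\{L^0\}$ if $j=n$. Each route of an address with these last bits has a segment from a port in $I$ to a port in $O$. Let $\alpha$ and $\beta$ be configurations of $I$ and $O$. The route *carries* $\alpha$ to $\beta$ if the ports of this segment can be given states, agreeing with $\alpha$ and $\beta$ at the ends, so that every two consecutive terms form a good configuration.

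**Claim** *With this notation, let $C$ be any set of ports of the form $e^{1-w_k}$, where $e$ is a stack wire of index $k>j$. Let $f:\{0,1\}^j\to\{A,B\}$, and let $(\gamma,\alpha)$ be a good configuration of $C\cup I$. Then there is a configuration $\beta$ of $O$ such that $(\gamma,\beta)$ is good and, for all $w_1,\dots,w_j$, the $f(w_1,\dots,w_j)$-route of $w$ carries $\alpha$ to $\beta$.*

We use induction on $j$. Recall that there are no conflicts among the ports of $K$, $L$ and the stack wires.

For $j=0$, the address is fixed and $f$ is a single letter. If the letter is $B$, extend $(\gamma,\alpha)$ to $C\cup I\cup O$. If it is $A$, project and extend successively to
$$C\cup I\cup\{P^0\},\qquad C\cup\{P^0\}\cup Y^w,\qquad C\cup Y^w\cup\{\bar P^0\},\qquad C\cup\{\bar P^0\}\cup O .$$
These sets are free of conflicts, since a port of index $k$ in $C$ has superscript $1-w_k$. In both cases $\gamma$ is retained, and the states obtained show that the route carries $\alpha$ to the resulting $\beta$.

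For $j\ge1$, proceed in four steps.

1. Extend $(\gamma,\alpha)$ to a good configuration $(\gamma,\alpha,\alpha_0,\alpha_1)$ of $C\cup I\cup I_j^0\cup I_j^1$.
2. Put $w_j=0$. Apply the induction hypothesis to $\alpha_0$ and $f(\cdot,0)$, with $C\cup I_j^1$ and $(\gamma,\alpha_1)$ in place of $C$ and $\gamma$. This gives $\beta_0$ on $O_j^0$ with $(\gamma,\alpha_1,\beta_0)$ good.
3. Put $w_j=1$. Apply the induction hypothesis to $\alpha_1$ and $f(\cdot,1)$, with $C\cup O_j^0$ and $(\gamma,\beta_0)$ in place of $C$ and $\gamma$. This gives $\beta_1$ on $O_j^1$ with $(\gamma,\beta_0,\beta_1)$ good.
4. Extend to a good configuration $(\gamma,\beta_0,\beta_1,\beta)$ of $C\cup O_j^0\cup O_j^1\cup O$.

A prescribed route with $w_j=\rho$ carries $\alpha_\rho$ to $\beta_\rho$. Since $(\alpha,\alpha_\rho)$ and $(\beta_\rho,\beta)$ are good, it also carries $\alpha$ to $\beta$. This proves the claim.

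Now take $j=n$ and $C=\emptyset$, and fix a good state $\alpha$ of $K^i$. The claim assigns a state of $L^0$ to each of the $2^{2^n}$ functions $f$. Two different functions receive the same state $\beta$. At an address $w$ where they differ, both routes carry $\alpha$ to $\beta$. The routes share only their ends. Together they give a choice on the ring wires whose configuration at every ring joint is good.

It remains to fill in the ties. On each tie, select the superscript already selected on its ring wires. This is $w_j$ for a tie of $Y_j$, and $i$ for a tie of $K$. Give the selected middle ports their states from $\xi$.

For a ring joint $g$, consider the selected ports of the ring wires at $g$, of the outer wires at $g$, and of the middle wires adjoining those outer wires. This set is free of conflicts, since superscripts agree along each tie. The states already assigned to its ring ports and middle ports form a live configuration. Extend it to the outer ports by (L2). Each outer wire meets exactly one ring joint, so these extensions do not interfere with each other. The resulting choice is live at the ring joints. Every other joint of side $i$ has just one outer wire and one middle wire, so the choice is live there by (L1). ∎

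*Proof of Theorem 1(b):* The cliques of $G$ are its links, and projections of solutions are never deleted. If the final tables are empty, the method is therefore exact. Otherwise, we must extend a given live configuration of a link to a solution.

For some $i$, the link lies in the star of a joint $g$ of side $i$ under the selection of Lemma 3. This is immediate unless the link is on the path of a bridge $b$. On that path, selecting $b^1$ puts all links except the last into a star of side $0$, and selecting $b^0$ puts the last link into a star of side $1$.

Extend the configuration to the star of $g$ by Lemma 2. By Lemma 3, the states of its selected ports extend to a choice on side $i$ and the bridges, live on $\{b_1^{1-i},b_2^{1-i}\}$. By Lemma 4 for side $1-i$, this extends to a choice which is live at every joint. Finally, fill in all other stars by Lemma 2. The result is a solution with the given projection. ∎

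**Remark 1** The bound on the number of states was used only for the two variables named $L^0$. The other variables may have any finite number of states.

**Remark 2** Theorem 1 also holds for the fuzzy calculus, where tables take values in $[0,1]$, are combined by minimum, and are projected by maximum. Indeed, for each $t$, the configurations of value at least $t$ evolve as in Definition 1.

A *cover* of a hypergraph $\mathcal S$ is a nonempty hypergraph with a map to the nodes of $\mathcal S$ which takes each hyperedge bijectively onto a member of $\mathcal S$. It must have the following property: for each hyperedge $E$ and each $V\in\mathcal S$, some hyperedge over $V$ contains all nodes of $E$ lying over $V$.

The cover is *weakly $N$-acyclic* if the hypergraph induced on any set of at most $N$ nodes maps into a hypergraph which has a junction tree and consists of subsets of members of $\mathcal S$. Bárány et al. (2014) construct such covers of size $|\mathcal S|^{k^{O(N^2)}}$, where $k$ bounds the size of the hyperedges. Doubly exponential size cannot be avoided.

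**Corollary 1** *For $N=204n+84$, there is a hypergraph on $N$ nodes all of whose weakly $N$-acyclic covers have at least $2^{2^n}$ nodes.*

*Proof:* Let $\mathcal S$ be the scopes of Theorem 1, and suppose there is a smaller cover. Use the nodes over a variable as its states. The hyperedges then form a consistent family of nonempty tables. Take their projections to the links of $G$ as input. The family survives propagation, so Theorem 1(b) gives a solution. This is a set of $N$ nodes, one over each variable, in which the pair over each link of $G$ lies in a hyperedge. Weak acyclicity gives a junction tree of complete sets of $G'$ covering all links of $G$. Making these sets complete triangulates $G$ within $G'$, contrary to Theorem 1(a). ∎

## 5 WHEN TRIANGULATION IS NECESSARY

To prove Theorem 2, we unfold the scopes into an infinite tree and identify nodes with the same recent ancestry. This idea is due to Rosati (2006) and Bárány et al. (2014). We keep the number of states down by means of the following bound, a special case of a theorem on weak colouring numbers.

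**Lemma 5** (Grohe et al., 2018) *Let the nodes of a finite graph be ordered so that the earlier neighbours of each node form a complete set of size at most $k$. From any node, at most $\binom{r+k}{k}$ nodes, itself included, can be reached by descending paths of length at most $r$.*

**Lemma 6** *Consider a local method for a graph $G$ with $N$ variables, and suppose that no triangulation of $G$ has all its cliques in scopes. Then there is a consistent family of nonempty tables on the scopes, using at most $2^{2N^24^N}$ states per variable, whose projections to the cliques of $G$ have no solution.*

*Proof:* We build an infinite rooted tree of *bags*. Each bag has a scope and holds one *copy* of each variable of that scope. The root has an arbitrary scope. A bag with scope $V$ has one child for each scope $W$. The child shares the copies of the variables in $V\cap W$ and has new copies of those in $W\setminus V$.

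Two copies are *adjacent* if they share a bag. Order the copies by creating the bags breadth first, breaking ties within a bag arbitrarily. The *parents* of a copy $x$ are its earlier neighbours. The bags containing any given copy form a subtree, so all parents of $x$ lie in the bag where $x$ was created. Hence there are at most $N-1$ of them, they are pairwise adjacent, and their variables lie in one scope with the variable of $x$.

Let $D(x)$ be the set reached from $x$ by descending paths of length at most $N$. Lemma 5, applied to the copies up to $x$, gives
$$|D(x)|\le M:=\binom{2N-1}{N-1}\le 4^N/2 .$$
Colour the copies greedily with $M$ colours so that $x$ differs in colour from every other member of $D(x)$. Define *types* by
$$\tau_0(x)=(\text{variable of }x,\ \text{colour of }x),\qquad \tau_{r+1}(x)=\bigl(\tau_0(x),\ \{\tau_r(y): y\text{ a parent of }x\}\bigr).$$
By induction, $\tau_{r+1}(x)$ determines $\tau_r(x)$.

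The type $\tau_N(x)$ is determined by a list of $D(x)$, starting with $x$, which gives for each member its variable, its colour, and the positions of those of its parents that are in the list. Pad the list with blanks to length $M$. Each entry has at most $N(M+1)^N\le2^{3N^2}$ possible values. So there are at most $2^{3N^2M}\le2^{2N^24^N}$ types $\tau_N$.

Use these types as states. Let $T_V$ consist of the configurations obtained by applying $\tau_N$ to the bags with scope $V$. These tables are nonempty. They are consistent because every bag has a child with every scope.

Suppose their projections to the cliques have a solution. For each variable $v$, take a copy $x_v$ whose type is the state of $v$ in this solution. The following then holds for $J=G$ and $m=N$.

$(*)$ *The graph $J$ has $m$ variables, and for each link $\{u,v\}$ of $J$ there are adjacent copies $y,z$ with $\tau_m(y)=\tau_m(x_u)$ and $\tau_m(z)=\tau_m(x_v)$.*

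We show that $(*)$ with $m\ge1$ allows a variable to be eliminated within a scope. Fix $y,z$ for each link, and direct the link from $u$ to $v$ if $z$ is a parent of $y$, and from $v$ to $u$ otherwise. For a link from $u$ to $v$ and $1\le r\le m$, every copy of type $\tau_r(x_u)$ has a parent of type $\tau_{r-1}(x_v)$.

A directed cycle through $u$ has length at most $m$. Following it would give a descending path of that length from $x_u$ to another copy of the same colour, which the colouring excludes. So there is no directed cycle, and some variable $u$ has only outgoing links.

For each neighbour $v$ of $u$, the copy $x_u$ has a parent $p_v$ with $\tau_{m-1}(p_v)=\tau_{m-1}(x_v)$. Thus $u$ and its neighbours lie in one scope. Delete $u$ and link its neighbours to each other. Since the copies $p_v$ are pairwise adjacent, the new graph satisfies $(*)$ with $m-1$.

Repeating this step eliminates all variables. The links added along the way give a triangulation of $G$, each of whose cliques consists of a variable and its neighbours at the time of elimination. These cliques lie in scopes, a contradiction. ∎

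*Proof of Theorem 2:* Suppose there is no such triangulation. Take the tables $T_V$ of Lemma 6, identifying their states with some of the given states. Let $U_1,\dots,U_q$ be the cliques of $G$, and let $R_t$ be the projection of these tables to $U_t$. Let $\Omega_t$ be the set of configurations of all variables satisfying $R_1,\dots,R_t$. Then $\Omega_0$ contains every configuration, and $\Omega_q$ is empty.

We show by induction on $t$ that every $R_s$ is contained in the projection of $\Omega_t$ to $U_s$. This is clear for $t=0$. Assume it for some $t<q$, and take the clique projections of $\Omega_t$ as input. Since $\Omega_t$ is defined by conditions on cliques, the solution set of this input is $\Omega_t$. Replace the table on $U_{t+1}$ by its nonempty subset $R_{t+1}$. We obtain an updating instance with solution set $\Omega_{t+1}$.

The initial scope tables for this instance contain the consistent family $(T_V)$. Hence the output on each $U_s$ contains $R_s$. By exactness, this output is the projection of $\Omega_{t+1}$, which completes the induction. For $t=q$ we have a contradiction, since the $R_s$ are nonempty. ∎

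The results have two limitations. First, the method of Theorem 1 has exponentially many scopes, and we do not claim that it is efficient. Second, it computes possible configurations or fuzzy degrees, not numerical probabilities. For probabilities, it shows that the necessity of triangulation cannot be derived from the propositional case when the number of states is fixed. For the propositional case itself, the two theorems combine as follows.

**Corollary 2** *Let $d(N)$ be the least $d$ with this property: on every graph with at most $N$ variables, each having $d$ states, every local method in the sense of Definition 1 which is exact on all updating instances has a triangulation in its representing graph. Then $d(N)=2^{2^{\Theta(N)}}$.*

### References

Atserias, A., Bulatov, A., and Dalmau, V. (2007). On the power of $k$-consistency. *Proceedings of ICALP*.

Bárány, V., Gottlob, G., and Otto, M. (2014). Querying the guarded fragment. *Logical Methods in Computer Science* 10(2). arXiv:1309.5822.

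Bodlaender, H. L., Fellows, M. R., and Warnow, T. J. (1992). Two strikes against perfect phylogeny. *Proceedings of ICALP*.

Dechter, R. (1992). From local to global consistency. *Artificial Intelligence* 55.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25.

Goodman, N., and Shmueli, O. (1984). The tree projection theorem and relational query processing. *Journal of Computer and System Sciences* 28.

Greco, G., and Scarcello, F. (2012). Tree projections and structural decomposition methods: The power of local consistency and larger islands of tractability. arXiv:1205.3321.

Grohe, M., Kreutzer, S., Rabinovich, R., Siebertz, S., and Stavropoulos, K. (2018). Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics* 32.

Jensen, F. V., and Jensen, F. (1994). Optimal junction trees. *Proceedings of UAI*. arXiv:1302.6823.

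Rosati, R. (2006). On the decidability and finite controllability of query processing in databases with incomplete information. *Proceedings of PODS*.
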